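\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\C}{\mathsf{C}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Sv}{\mathbf{S}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
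\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Probability of the Outer Sphere in the Amplitude-Constrained MIMO Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the real $n\times n$ Gaussian channel, $n\ge2$, with an invertible channel matrix and a peak constraint on the input norm, and we bound the probability $p$ that the capacity-achieving input has the peak norm. Let $\beta^2$ be the sum of the reciprocal signal-to-noise ratios (SNRs) of the eigenmodes. For every such channel, $1-p\le\exp(-c(\beta+\beta^2))$ with an absolute constant $c>0$. When the SNR of the weakest eigenmode exceeds an absolute constant, a construction shows that only the value of $c$ can be improved. If that SNR and $\beta$ both tend to infinity, then $1-p$ and the capacity loss of constant-norm signaling are both $\exp(-(2+o(1))\beta^2)$.
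\end{abstract}

\section{Introduction}
A transmitter whose antennas share one power amplifier must keep the norm of its signal below a peak value $A$, and the amplifier works best when this norm does not vary at all~\cite{Rachinger}. It is then natural to ask how often the optimal input of a multiple-input multiple-output (MIMO) Gaussian channel backs off from the peak.

The optimal input has finite support in the scalar case~\cite{Smith}, and it lies on finitely many concentric spheres when the channel matrix is the identity~\cite{Shamai,Rassouli}. In the latter setting, Favano, Ferrari, Magarini, and Barletta prove that the outer sphere, of radius $A$, has positive probability at every signal-to-noise ratio (SNR)~\cite[Cor.~1]{Favano}. Their argument uses isotropy and gives no estimate of this probability. The present paper studies how far their result can be strengthened.

\subsection*{Contribution}
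Consider an invertible real $n\times n$ channel matrix, $n\ge2$. Let $p$ be the probability of the outer sphere, and let $\beta^2$ and $\kappa$ be the sum and the maximum of the reciprocal SNRs of the eigenmodes. With no further assumption, we prove that
\begin{equation}\label{eq:introlow}
\log\frac1{1-p}\ \ge\ \max\Big\{c_1\beta,\ \Big(1-\frac1n\Big)\beta^2,\ (2-c_2\kappa)\beta^2\Big\}.
\end{equation}
Under the condition $\kappa\le\kappa_0$, that is, when no eigenmode is weak, we construct an input that improves on every constant-norm input and deduce
\begin{equation}\label{eq:introup}
\log\frac1{1-p}\ \le\ (2+c_3\kappa)\beta^2+c_3\beta .
\end{equation}
Here $c_1,c_2,c_3,\kappa_0$ are positive absolute constants, and the condition number of the matrix is unrestricted. Hence neither the orders $\beta$ and $\beta^2$ nor the constant $2$ in~\eqref{eq:introlow} can be improved. Under the same condition we obtain matching estimates for the capacity loss of constant-norm signaling.

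The main tool is a linear differential inequality for the information density. It also shows that, for every invertible matrix, the optimal input avoids an explicit layer below the outer sphere.

\subsection*{Paper Organization}
Section~\ref{S:prev} reviews related results, and Sec.~\ref{S:model} sets up the problem. The lower bound~\eqref{eq:introlow} is proved in Sec.~\ref{S:lower}. Section~\ref{S:upper} contains the construction behind~\eqref{eq:introup} and treats the identity matrix as a case study. Conclusions are in Sec.~\ref{S:concl}, and three technical lemmas are proved in the Appendix.

\subsection*{Notation}
Vectors are bold, $|\x|$ is the Euclidean norm, $\Id$ is the identity matrix, $\preceq$ is the semidefinite order, and $\nabla^2$ is the Hessian. Mutual information, differential entropy, and relative entropy are written $\I$, $\h$, and $\D$, and are measured in nats. All constants $c_j$, and those implied by $O(\cdot)$, are absolute: they do not depend on the dimension, the matrix, or $A$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$, and $a_+=\max\{a,0\}$.

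\section{Previous Works}\label{S:prev}
For the identity matrix, the authors of~\cite{DytsoAl} find exactly when $p=1$. The threshold on $A^2/n$ tends to about $3.46$ as $n\to\infty$. Above the threshold, \cite{Favano} gives $p>0$. For general matrices, a subharmonicity argument gives $p=1$ when $A$ times the largest singular value is at most $\sqrt n$~\cite[Thm.~1 and Rem.~1]{DBK}, and for $n=2$ the peak inputs along the strongest eigenmode are always in the support~\cite[Thm.~4]{DBK}.

Constant-norm signaling over a fixed invertible matrix loses one degree of freedom as $A\to\infty$~\cite{RassouliCE}. In the scalar case, the optimal input law, multiplied by a factor of order $A$ and viewed from an endpoint, converges to a measure with an atom at that endpoint~\cite[Thm.~1.3]{Fan}. These two results correspond to $\beta\to0$. We are not aware of earlier work that determines the order of $p$, or of $\log(1-p)$, uniformly in the dimension or in the matrix.

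Several ingredients of our proofs are known. The Hessian of the information density is used to exclude interior support points in~\cite{DBK}. We weight it by the constraint, keep the first-order term, and add the variance bound of~\cite{Cacoullos}. The way we turn optimality conditions into tail bounds is a variant of the strong redundancy-capacity argument of~\cite{MerhavFeder}. Our upper bounds on entropy use a test density, as in~\cite{Thangaraj}.

\section{Channel Model}\label{S:model}
Let $n\ge2$ and $A>0$, and consider
\begin{equation}
\Y=\Hm\X+\W,\qquad |\X|\le A,
\end{equation}
where $\W\sim\mathcal N(\mathbf 0,\Id)$ is independent of $\X\in\mathbb R^n$ and $\Hm$ is a fixed invertible matrix with singular values $\sigma_1,\dots,\sigma_n$. The complex $N\times N$ model of~\cite{Favano} is the case $n=2N$, $\Hm=\Id$.

Let $\C(A)$ be the maximum of $\I(\X;\Y)$, attained by $\X^\star$ with output $\Y^\star$. Let $\C_\circ(A)$ be the maximum under the constraint $|\X|=A$. We study
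\begin{equation}
p\triangleq P(|\X^\star|=A),\qquad L\triangleq\log\frac1{1-p},\qquad \Delta\triangleq\C(A)-\C_\circ(A),
\end{equation}
with $L=\infty$ if $p=1$. The relevant parameters are
\begin{equation}
\SNR_j\triangleq\frac{A^2\sigma_j^2}{n},\qquad \beta^2\triangleq\sum_{j=1}^n\frac1{\SNR_j},\qquad \kappa\triangleq\max_j\frac1{\SNR_j}.
\end{equation}

It is convenient to regard $\Sv=\Hm\X$ as the input. Define
\begin{equation}
\M\triangleq(A^2\Hm\Hm^\top)^{-1},\qquad Q(\s)\triangleq\s^\top\M\s,\qquad d(\s)\triangleq1-Q(\s).
\end{equation}
Since $Q(\Hm\x)=|\x|^2/A^2$, the admissible inputs are those with values in the ellipsoid $\El\triangleq\{Q\le1\}$, and the outer sphere becomes $\partial\El$. The eigenvalues of $n\M$ are the numbers $1/\SNR_j$. We also set
\begin{equation}
\tau\triangleq\tr\M=\frac{\beta^2}n,\qquad k\triangleq\frac{\beta^2}\kappa,\qquad \delta\triangleq\frac\beta n,\qquad T(\s)\triangleq\frac{|\M\s|^2}{\delta^2},
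\end{equation}
and we note that
\begin{equation}\label{eq:basic}
\M\preceq\frac\kappa n\Id,\qquad \tr\M^2\le\kappa\delta^2,\qquad \tau\le\kappa\le\beta^2,\qquad 1\le k\le n .
\end{equation}

For an admissible input with output density $f$, the information density is $i(\s)\triangleq-\E[\log f(\s+\W)]-\h(\W)$. For the optimal input $\Sv^\star=\Hm\X^\star$, with output density $f^\star$, the Karush--Kuhn--Tucker conditions~\cite{Chan,DytsoMIMO} read
\begin{equation}\label{eq:KKT}
i(\s)\le\C(A)\ \text{ on }\El,\qquad i(\s)=\C(A)\ \text{ on the support of }\Sv^\star .
\end{equation}
Let $\tilde\Sv$ be $\Sv^\star$ conditioned on a set of probability $\alpha>0$. Its output density satisfies $\tilde f\le f^\star/\alpha$, and therefore
\begin{equation}\label{eq:cond}
\C(A)=\E[i(\tilde\Sv)]=\I(\tilde\Sv;\tilde\Sv+\W)+\D(\tilde f\|f^\star)\le\I(\tilde\Sv;\tilde\Sv+\W)+\log\frac1\alpha .
\end{equation}
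Conditioning on $\partial\El$ gives the first of the following inequalities, and comparison with the uniform input on $\El$ gives the second:
\begin{equation}\label{eq:pDelta}
p\le e^{-\Delta},\qquad \h(\Y^\star)\ge\log\vol\El .
\end{equation}

\section{New Bounds on the Optimal Input}\label{S:lower}
We first show that support points inside $\El$ stay away from its boundary. We then show that such points carry little probability.

\subsection{An Empty Layer Below the Outer Sphere}
Fix an admissible input and let $\hat\s(\y)\triangleq\E[\Sv\,|\,\Y=\y]$. The Tweedie and Hatsell--Nolte identities~\cite{DytsoMeta} state that $\hat\s(\y)=\y+\nabla\log f(\y)$ and that the Jacobian of $\hat\s$ at $\y$ is $\Cov(\Sv\,|\,\Y=\y)$. Both $\hat\s$ and its Jacobian are bounded. Let $\V(\s)\succeq0$ be the mean of this Jacobian at $\y=\s+\W$. Differentiation under the expectation and Gaussian integration by parts give
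\begin{equation}\label{eq:der}
\nabla i(\s)=\s-\E[\hat\s(\s+\W)],\qquad \nabla^2i(\s)=\Id-\V(\s),\qquad \E[\hat\s(\s+\W)\W^\top]=\V(\s).
\end{equation}
We introduce the operator
\begin{equation}
\Lop g(\s)\triangleq3\tr\big(\M\nabla^2g(\s)\big)+2\s^\top\M\nabla g(\s).
\end{equation}

\begin{lem}\label{L:pde}
For every admissible input and every $\s\in\mathbb R^n$, we have $\Lop i(\s)\ge2\tau-d(\s)$.
\end{lem}
\begin{proof}
Draw $\Sv'$ from the posterior law of the input at the random observation $\s+\W$. By~\eqref{eq:der}, its mean is $\s-\nabla i(\s)$. Its covariance is
\begin{equation}
\Cov(\Sv')=\V+\Cov\big(\hat\s(\s+\W)\big)\stackrel{(a)}{\succeq}\V+\V^2\stackrel{(b)}{\succeq}2\Id-3\nabla^2i .
\end{equation}
Step $(a)$ holds because $\hat\s(\s+\W)-\V\W$ has covariance $\Cov(\hat\s(\s+\W))-\V^2$. In step $(b)$ we substituted $\V=\Id-\nabla^2i$ and dropped $(\nabla^2i)^2$. Since $\Sv'\in\El$,
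\begin{equation}
1\ge\E[Q(\Sv')]=Q(\s-\nabla i)+\tr\big(\M\Cov(\Sv')\big)\ge Q(\s)+2\tau-\Lop i(\s),
\end{equation}
which is the claim.
\end{proof}

\begin{thm}\label{T:gap}
For every admissible input, each local maximum $\s$ of $i$ satisfies $d(\s)\ge2\tau$. Consequently, each point $\x$ in the support of $\X^\star$ satisfies
\begin{equation}
|\x|=A\qquad\text{or}\qquad|\x|^2\le A^2-2\sum_{j=1}^n\sigma_j^{-2}.
\end{equation}
In particular, $p=1$ if $A^2<2\sum_j\sigma_j^{-2}$.
\end{thm}
\begin{proof}
At a local maximum $\Lop i\le0$, so the first claim follows from Lemma~\ref{L:pde}. By~\eqref{eq:KKT}, every support point of $\Sv^\star$ in the interior of $\El$ is a local maximum. Finally, $A^2\tau=\sum_j\sigma_j^{-2}$.
\end{proof}

The condition $A\max_j\sigma_j\le\sqrt n$ of~\cite{DBK} implies $\tau\ge1$, whereas Thm.~\ref{T:gap} requires only $\tau>1/2$. For instance, a single eigenmode with $A\sigma_j<\sqrt2$ forces $p=1$, however strong the others are.

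\subsection{Lower Bound on the Probability of the Outer Sphere}
We need two estimates on the law of $\Sv^\star$.

\begin{lem}\label{L:tail}
For $0\le t\le1$,
\begin{equation}
P\big(d(\Sv^\star)\ge t\big)\le\Big(1-\frac t{1+\tau}\Big)^{(n-1)/2}.
\end{equation}
\end{lem}
\begin{proof}
Every support point $\s$ maximizes $i$ over $\El$. Put $\mu(\s)\triangleq\s^\top\nabla i(\s)$. If $\s\in\partial\El$, then $\nabla i=\mu\M\s$ with $\mu\ge0$, and $\nabla^2i-\mu\M$ is negative semidefinite on the tangent space. Using $\nabla^2i\preceq\Id$ in the normal direction, we get
\begin{equation}\label{eq:second}
\tr\nabla^2i(\s)\le\tau\mu(\s)+1 .
\end{equation}
This also holds at interior support points, where $\mu=0$ and $\nabla^2i\preceq0$. Let $m\triangleq\E[|\Sv^\star-\hat\s(\Y^\star)|^2]$. By~\eqref{eq:der}, we have $\E[\mu(\Sv^\star)]=m$ and $\E[\tr\nabla^2i(\Sv^\star)]=n-m$. Averaging~\eqref{eq:second} thus gives
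\begin{equation}\label{eq:mmse}
m\ge\frac{n-1}{1+\tau}.
\end{equation}

The derivative of $\I(\Sv^\star;\sqrt\gamma\,\Sv^\star+\W)$ at $\gamma=1$ is $m/2$~\cite{Guo}. This mutual information is at most $\C(\sqrt\gamma A)$, with equality at $\gamma=1$. Apply these facts and~\eqref{eq:mmse} at the amplitude $\sqrt vA$, for which $\tau$ becomes $\tau/v$. At every point where the nondecreasing function $v\mapsto\C(\sqrt vA)$ is differentiable, its derivative is then at least $(n-1)/(2(v+\tau))$. Hence
\begin{equation}
\C(A)-\C(\sqrt{1-t}\,A)\ge\frac{n-1}2\log\frac{1+\tau}{1+\tau-t}.
\end{equation}
To conclude, use~\eqref{eq:cond} with the set $\{d\ge t\}$, on which the mutual information is at most $\C(\sqrt{1-t}\,A)$.
\end{proof}

\begin{lem}\label{L:dual}
Let $\tau\le1$, $\theta\ge n$, and $|\lambda|\le k/8$. Define
\begin{align}
\varphi(\s)&\triangleq-\theta d(\s)-\theta\delta\big(2\sqrt{T(\s)}+\sqrt{2\kappa}\big)+\lambda T(\s)-\kappa(-\lambda)_+,\\
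\Lambda&\triangleq\frac{3n}\theta\exp\Big(\frac{\beta^2}2+(1+\tau)\lambda+\frac{8\lambda^2}k\Big).
\end{align}
Then $\E[e^{\varphi(\Sv^\star)}]\le\Lambda$, and every admissible input satisfies
\begin{equation}\label{eq:entdual}
\h(\Y)\le\log\vol\El+\log\Lambda-\E[\varphi(\Sv)].
\end{equation}
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

We will also use the bound
\begin{equation}\label{eq:mgf}
\E\big[e^{bQ(\W)/\tau}\big]=\det(\Id-2b\M/\tau)^{-1/2}\le e^{b+2b^2/k},\qquad|b|\le k/4.
\end{equation}
It holds because the eigenvalues of $\M/\tau$ are at most $1/k$ and sum to one, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$.

\begin{thm}\label{T:lower}
There is an absolute constant $c_1>0$ such that, for all $n\ge2$, $A>0$, and invertible $\Hm$,
\begin{equation}
L\ge\max\Big\{c_1\beta,\ \Big(1-\frac1n\Big)\beta^2\Big\}.
\end{equation}
\end{thm}
\begin{proof}
If $2\tau>1$, then $L=\infty$ by Thm.~\ref{T:gap}. Otherwise, Thm.~\ref{T:gap} and Lemma~\ref{L:tail} give
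\begin{equation}
1-p\le\Big(\frac{1-\tau}{1+\tau}\Big)^{(n-1)/2}\le e^{-(n-1)\tau}.
\end{equation}
This is the second bound, and it implies $L\ge\beta/24$ when $\beta\ge1/12$. Since $L\ge p$, it remains to show that $\beta=O(p)$ when $\beta\le a\triangleq1/12$.

Apply Lemma~\ref{L:dual} with $\theta=a/\delta\ge n$ and $\lambda=1/8$. Because $2a\sqrt T\le T/16+1/9$, we have
\begin{equation}\label{eq:small}
\Lambda=O(\beta),\qquad\varphi\ge-\theta d+T/16-1,
\end{equation}
and therefore
\begin{equation}\label{eq:key}
\E\big[\exp\big(-\theta d(\Sv^\star)+T(\Sv^\star)/16\big)\big]=O(\beta).
\end{equation}

Write $\Y=\Sv^\star+\W$, and let $\Sv'$ be a conditionally independent copy of $\Sv^\star$ given $\Y$. Set
\begin{equation}
R\triangleq\frac{Q(\Y)-1}\delta,\qquad\Xi\triangleq\frac{\Y^\top\M(\Y-\Sv^\star)}\delta,\qquad\Xi'\triangleq\frac{\Y^\top\M(\Y-\Sv')}\delta .
\end{equation}
The pairs $(R,\Xi)$ and $(R,\Xi')$ have the same law, so $\E[\Xi']=\tau/\delta=\beta$. On the other hand, \eqref{eq:der} gives
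\begin{equation}
\delta\,\E[\Xi'\,|\,\Sv^\star=\s]=\s^\top\M\nabla i(\s)+\tr\big(\M\nabla^2i(\s)\big),
\end{equation}
which is nonpositive at interior support points. Let $\chi$ be the indicator of $\{\Sv^\star\in\partial\El\}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\beta\le\E[\chi\,\Xi']\le p^{1/4}\,\big(\E[\chi e^{-2aR}]\big)^{1/4}\,\big(\E[e^{aR}\Xi^2]\big)^{1/2}.
\end{equation}

To bound the last two factors, condition on $\Sv^\star=\s$ and denote the conditional mean by $\E_\s$. With $G\triangleq\s^\top\M\W/\delta\sim\mathcal N(0,T(\s))$ and $J\triangleq Q(\W)/\delta=\beta Q(\W)/\tau\ge0$, we have
\begin{equation}
R=-d(\s)/\delta+2G+J,\qquad\Xi=G+J .
\end{equation}
If $d(\s)=0$, then $\E_\s[e^{-2aR}]\le\E_\s[e^{-4aG}]=e^{T(\s)/18}$. For any $\s\in\El$,
\begin{equation}
\E_\s[e^{aR}\Xi^2]\stackrel{(a)}{\le}a^{-2}e^{-\theta d(\s)}\,\E_\s[e^{3a\Xi}+e^{a\Xi}]\stackrel{(b)}{=}O\big(e^{-\theta d(\s)+T(\s)/16}\big).
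\end{equation}
Step $(a)$ uses $aR\le-\theta d+2a\Xi$ and $x^2\le e^x+e^{-x}$. Step $(b)$ uses the Cauchy--Schwarz bound $\E_\s[e^{b\Xi}]\le e^{b^2T(\s)}(\E[e^{2bJ}])^{1/2}$ for $0<b\le1/4$, together with~\eqref{eq:mgf}.

By~\eqref{eq:key}, both expectations on the right of~\eqref{eq:holder} are $O(\beta)$. Thus $\beta=O(p^{1/4}\beta^{3/4})$, which means $\beta=O(p)$.
\end{proof}

\subsection{On the Constant in the Exponent}
Theorem~\ref{T:gap} uses Lemma~\ref{L:pde} at a single point. The optimal input also satisfies $i\le\C(A)$ on all of $\El$. A maximum principle then nearly doubles the width of the empty layer, provided $\kappa$ and $1/k$ are small and $T$ is not.

\begin{lem}\label{L:barrier}
There is an absolute constant $c_0$ such that, with $\varepsilon\triangleq c_0(\kappa+1/k)$, no support point of $\Sv^\star$ satisfies both $T(\s)\ge1/2$ and $0<d(\s)<(4-\varepsilon)\tau$.
\end{lem}
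\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{thm}\label{T:sharp}
There is an absolute constant $c_2$ such that, for all $n\ge2$, $A>0$, and invertible $\Hm$,
\begin{equation}
L\ge(2-c_2\kappa)\beta^2 .
\end{equation}
\end{thm}
\begin{proof}
By Thm.~\ref{T:lower}, we may assume $\beta\ge c_1/2$. Then $1/n\le1/k=O(\kappa)$, so $\varepsilon=O(\kappa)$. By enlarging $c_2$, we may also assume that $\kappa$ is below any given absolute constant. Lemma~\ref{L:barrier} gives
\begin{equation}\label{eq:split}
1-p\le P\big(d(\Sv^\star)\ge(4-\varepsilon)\tau\big)+P\big(d(\Sv^\star)\le4\tau,\ T(\Sv^\star)<1/2\big).
\end{equation}
By Lemma~\ref{L:tail} and $\tau\le\kappa$, the first term is at most
\begin{equation}
\exp\Big(-\frac{(n-1)(4-\varepsilon)\tau}{2(1+\tau)}\Big)=\exp\big(-(2-O(\kappa))\beta^2\big).
\end{equation}

For the second term, use Lemma~\ref{L:dual} with $\theta=n$ and $\lambda=-k/32$. On the event in question $\varphi\ge-k/64-O(\beta^2)$, while $\Lambda\le3\exp(\beta^2/2-k/32+k/128)$. Markov's inequality bounds the term by
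\begin{equation}
3\exp\big(O(\beta^2)-k/128\big)\stackrel{(a)}{\le}3e^{-k/256}e^{-2\beta^2}\stackrel{(b)}{=}O(\kappa)\,e^{-2\beta^2},
\end{equation}
where $(a)$ holds for small $\kappa$ since $k=\beta^2/\kappa$, and $(b)$ holds since $1/k=O(\kappa)$. Substituting into~\eqref{eq:split} yields $L\ge(2-O(\kappa))\beta^2-O(\kappa)$. The last term is $O(\kappa\beta^2)$ because $\beta\ge c_1/2$.
\end{proof}

\section{Tightness of the Bounds}\label{S:upper}
By~\eqref{eq:pDelta}, any input that improves on $\C_\circ(A)$ yields an upper bound on $p$. We start from the best constant-norm input and, with a small probability, replace it by the uniform input on a slightly smaller ellipsoid.

\subsection{A Matching Construction}
Shrinking the volume by a factor $e^{-z}$ costs about $z$ nats. In return, the receiver can recognize that the rare component was sent, and the next lemma will show that this is worth about $2z-2\beta^2$ nats. The two amounts balance at $z=2\beta^2$.

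\begin{lem}\label{L:stat}
Let $\kappa\le1/4$, let $z>0$, and let $\U$ be uniform on $e^{-z/n}\El$. There is a quadratic function $\psi$ such that $\E[e^{\psi(\s+\W)}]=1$ for all $\s\in\partial\El$ and
\begin{equation}
\E[\psi(\U+\W)]\ge2z-2\beta^2-\frac{2z^2}n-O(\kappa\beta^2),\qquad\Var\big(\psi(\U+\W)\big)=O(1+\beta^2).
\end{equation}
\end{lem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{thm}\label{T:upper}
There are absolute constants $\kappa_0,c_3>0$ such that, for all $n\ge2$, $A>0$, and invertible $\Hm$ with $\kappa\le\kappa_0$,
\begin{equation}
1-p\ \ge\ 1-e^{-\Delta}\ \ge\ \exp\big(-(2+c_3\kappa)\beta^2-c_3\beta\big).
\end{equation}
\end{thm}
\begin{proof}
The first inequality is in~\eqref{eq:pDelta}. Let $\Sv_\circ\in\partial\El$ attain $\C_\circ(A)$, with output $\Y_\circ$ and output density $f_\circ$. If $\beta\le1/12$, then \eqref{eq:pDelta}, \eqref{eq:entdual}, and \eqref{eq:small} give $e^{-\Delta}=O(\beta)$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the theorem follows for $\beta$ below an absolute constant $\beta_1>0$.

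From now on, let $\beta\ge\beta_1$ and $\kappa\le1/4$. For an absolute constant $b>0$ to be chosen, put
\begin{equation}
\eta\triangleq\beta+\kappa\beta^2,\qquad z\triangleq2\beta^2+b\eta,\qquad\ell\triangleq2\beta^2+2b\eta .
\end{equation}
We have $\beta^4/n\le\kappa\beta^2\le\eta$ and $\eta/n=O(\beta^2/n)=O(\kappa)$. Once $b$ is fixed, we can therefore choose $\kappa_0$ so that
\begin{equation}\label{eq:zsq}
z^2/n\le8\beta^4/n+2b^2\eta^2/n\le9\eta .
\end{equation}
The implied constants below do not depend on $b$. Let $\U$ and $\psi$ be as in Lemma~\ref{L:stat}, and let $f_\U$ be the density of $\U+\W$.

We first compare the rates of $\U$ and $\Sv_\circ$. Apply Lemma~\ref{L:dual} with $\theta=n$ and $\lambda=\beta/8$, which is allowed since $k^2\ge k\ge\beta^2$. On $\partial\El$ we have $\varphi\ge-10\beta$, so
\begin{equation}
\h(\Y_\circ)\le\log\vol\El+\beta^2/2+O(\beta).
\end{equation}
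The covariance $\mathsf\Sigma$ of $\U$ satisfies $\mathsf\Sigma\preceq(n\M)^{-1}$. Hence
\begin{equation}
\h(\U+\W)\stackrel{(a)}{\ge}\h(\U)+\frac12\log\det(\Id+\mathsf\Sigma^{-1})\stackrel{(b)}{\ge}\log\vol\El-z+\frac{\beta^2}2-\frac{\kappa\beta^2}4 .
\end{equation}
Step $(a)$ is the worst additive noise lemma~\cite{Diggavi}, that is, data processing for the relative entropy between $\U$ and $\mathcal N(\mathbf0,\mathsf\Sigma)$. Step $(b)$ uses $\log(1+x)\ge x-x^2/2$. Together, the two bounds give
\begin{equation}\label{eq:cost}
\I(\U;\U+\W)\ge\C_\circ(A)-z-O(\eta).
\end{equation}

Now send $\U$ with probability $\alpha\triangleq e^{-\ell}$, and $\Sv_\circ$ otherwise. The output density is $f=(1-\alpha)f_\circ+\alpha f_\U$. Let $\psi_\ell\triangleq\min\{\psi,\ell\}$. By Lemma~\ref{L:stat}, $\int fe^{\psi_\ell}\le\int f_\circ e^\psi+\alpha e^\ell=2$. Therefore
\begin{align}
\D(f_\U\|f)&\stackrel{(a)}{\ge}\E[\psi_\ell(\U+\W)]-\log2\nonumber\\
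&\stackrel{(b)}{\ge}\min\{\E[\psi(\U+\W)],\ell\}-\sqrt{\Var(\psi(\U+\W))}-\log2\stackrel{(c)}{\ge}\ell-O(\eta).\label{eq:gain}
\end{align}
Here $(a)$ is the Donsker--Varadhan inequality, $(b)$ holds because $x\mapsto\min\{x,\ell\}$ is $1$-Lipschitz, and $(c)$ follows from Lemma~\ref{L:stat}, \eqref{eq:zsq}, and $\ell=2z-2\beta^2$.

The mutual information of the mixed input is
\begin{equation}
(1-\alpha)\big(\C_\circ(A)+\D(f_\circ\|f)\big)+\alpha\big(\I(\U;\U+\W)+\D(f_\U\|f)\big).
\end{equation}
By~\eqref{eq:cost} and~\eqref{eq:gain}, it follows that $\Delta\ge\alpha(\ell-z-O(\eta))=\alpha(b-O(1))\eta$. Since $\eta\ge\beta_1$, we can fix $b$ so that $\Delta\ge2\alpha$ and $\alpha\le1/2$. Then $1-e^{-\Delta}\ge\alpha=\exp(-2\beta^2-2b\eta)$, as required.
\end{proof}

Combining Thms.~\ref{T:lower}--\ref{T:upper} with $1-e^{-\Delta}\le\Delta\le\log(1/p)\le(1-p)/p$, we obtain the following.

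\begin{cor}\label{C:main}
Let $n\ge2$ and $\kappa\le\kappa_0$. Then $L\asymp\beta+\beta^2$. If $\beta\le1$, then
\begin{equation}
p\asymp\beta,\qquad\Delta=\log(1/\beta)+O(1).
\end{equation}
If $\beta\ge1$, then $1-p$ and $\Delta$ are both of the form $\exp\big(-2\beta^2+O(\beta+\kappa\beta^2)\big)$.
\end{cor}

\subsection{Case Study: The Identity Matrix}
In the model of~\cite{Favano}, $\SNR=A^2/(2N)$, $\beta^2=2N/\SNR$, and $\kappa=1/\SNR$. Theorem~\ref{T:lower} replaces the statement $p>0$ by
\begin{equation}
p\ge1-\exp\Big(-\max\Big\{c_1\sqrt{\frac{2N}{\SNR}},\ \frac{2N-1}{\SNR}\Big\}\Big).
\end{equation}
For example, with $N=64$ and $\SNR=10$~dB, all inner spheres together have probability below $3.1\cdot10^{-6}$, and $\Delta<3.1\cdot10^{-6}$ nats per transmitted vector. For $\SNR\ge1/\kappa_0$, Corollary~\ref{C:main} shows that $p\to1$ and $\Delta\to0$ exactly when $\SNR/N\to0$.

We also note that the lower bound on the number of spheres in~\cite[Thm.~1]{Favano}, which is not used here, cannot hold for all $N$. At $A^2=2N$ that bound is at least $\sqrt{N/(4\pi e)}$, which exceeds one for $N\ge35$. Yet a single sphere is optimal there, by Thm.~\ref{T:gap} or by~\cite[Thm.~2]{DytsoAl}. The proof in~\cite{Favano} treats $\X^\star$ as a maximizer of $\I(|\X|^2;|\Y|^2)$, which it need not be. Their result on the outer sphere is unaffected.

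\section{Conclusion}\label{S:concl}
For every invertible channel matrix in dimension $n\ge2$, the optimal input leaves the outer sphere with probability at most $\exp(-c(\beta+\beta^2))$. When all eigenmodes are above a fixed SNR, this exponent has the right order, and it is asymptotic to $2\beta^2$ as $\kappa\to0$ and $\beta\to\infty$. Some restriction is needed for the matching upper bound, since $p=1$ for $\beta^2>n/2$. We have not determined whether the order $\beta+\beta^2$ remains correct when $\beta^2/n$ is small but some eigenmodes are weak.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{L:dual}]
Let $u(\y)\triangleq-\theta|Q(\y)-1-\tau|+\lambda T(\y)$. We claim that
\begin{equation}\label{eq:uclaims}
\E[u(\s+\W)]\ge\varphi(\s)\ \text{ on }\El,\qquad\int e^{u(\y)}d\y\le\Lambda\vol\El .
\end{equation}

For the first claim, write
\begin{equation}
Q(\s+\W)-1-\tau=-d(\s)+2\s^\top\M\W+(Q(\W)-\tau).
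\end{equation}
The two random terms are centered, with standard deviations $2\delta\sqrt{T(\s)}$ and $\sqrt{2\tr\M^2}\le\delta\sqrt{2\kappa}$. Moreover, $\E[T(\s+\W)]-T(\s)=\tr\M^2/\delta^2\in[0,\kappa]$. These facts give the first claim.

For the second, let $\boldsymbol\omega=\W/|\W|$, which is uniform on the unit sphere, and let
\begin{equation}
T_0\triangleq T(\M^{-1/2}\boldsymbol\omega)=n\,\boldsymbol\omega^\top\M\boldsymbol\omega/\tau\le n/k .
\end{equation}
In the coordinates $\y=\sqrt t\,\M^{-1/2}\boldsymbol\omega$,
\begin{align}
\frac1{\vol\El}\int e^{u(\y)}d\y&=\frac n2\int_0^\infty t^{n/2-1}e^{-\theta|t-1-\tau|}\,\E[e^{\lambda tT_0}]\,dt\\
&\stackrel{(a)}{\le}\frac n2\,e^{\beta^2/2}\,\E[e^{(1+\tau)\lambda T_0}]\int_{-\infty}^\infty e^{-(\theta-5n/8)|x|}dx\stackrel{(b)}{\le}\Lambda .
\end{align}
In step $(a)$ we set $x=t-1-\tau$ and used $t^{n/2-1}\le e^{(n/2-1)(t-1)}\le e^{\beta^2/2+n|x|/2}$ and $|\lambda|T_0\le n/8$. In step $(b)$ we used $\theta-5n/8\ge3\theta/8$, Jensen's inequality with $T_0=\E[Q(\W)/\tau\,|\,\boldsymbol\omega]$, and~\eqref{eq:mgf} with $b=(1+\tau)\lambda$.

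Inequality~\eqref{eq:entdual} follows from~\eqref{eq:uclaims} and $\h(\Y)\le\log\int e^u-\E[u(\Y)]$. Finally, at a support point $\s$ of $\Sv^\star$, condition~\eqref{eq:KKT} gives $\E[\log f^\star(\s+\W)]=-\h(\Y^\star)$. By Jensen's inequality,
\begin{equation}
e^{\varphi(\s)}\le e^{\E[u(\s+\W)]}\le e^{-\h(\Y^\star)}\,\E\bigg[\frac{e^{u(\s+\W)}}{f^\star(\s+\W)}\bigg].
\end{equation}
Averaging over $\Sv^\star$ gives $\E[e^{\varphi(\Sv^\star)}]\le e^{-\h(\Y^\star)}\int e^u$, which is at most $\Lambda$ by~\eqref{eq:pDelta} and~\eqref{eq:uclaims}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:barrier}]
Take $c_0\ge4$. There is nothing to prove unless $\varepsilon<4$, and then $\kappa<1$. Put $q(\s)\triangleq d(\s)/\tau$ and
\begin{equation}
\Omega\triangleq\{\s:\ 0<q<4,\ T>1/4\},\qquad F\triangleq\frac{q(4-\varepsilon-q)}{8T}-128\Big(\frac12-T\Big)_+^3 .
\end{equation}
The set $\Omega$ is open and contained in $\El$, and we may assume it is nonempty. On $\partial\Omega$ we have $q\in\{0,4\}$ or $T=1/4$, and in each case $F\le0$.

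We have $\nabla q=-2\M\s/\tau$ and $\nabla T=2\M^2\s/\delta^2$. By~\eqref{eq:basic}, on $\Omega$,
\begin{align}
n\Lop q&=-4T-6n\tr\M^2/\tau=-4T+O(\kappa),\\
n\Lop T&=n\big(6\tr\M^3+4\s^\top\M^3\s\big)/\delta^2=O(\kappa T),\\
n\,\nabla q^\top\M\nabla q&\le4T/k,\qquad n\,\nabla T^\top\M\nabla T\le4\kappa^2T/k .
\end{align}
By the Cauchy--Schwarz inequality, $n\,\nabla q^\top\M\nabla T=O(T/k)$ as well.

As a function of $(q,T)\in[0,4]\times[1/4,\infty)$, $F$ is twice continuously differentiable. Its partial derivatives of orders one and two are $O(1/T)$, uniformly in $\varepsilon\in(0,4)$, and $\partial F/\partial q=(4-\varepsilon-2q)/(8T)$. The chain rule therefore gives
\begin{equation}
n\Lop F=q-2+\frac\varepsilon2+O\Big(\kappa+\frac1k\Big)>q-2\qquad\text{on }\Omega,
\end{equation}
provided $c_0$ is large enough.

Let $g\triangleq\C(A)-i$. By~\eqref{eq:KKT}, $g\ge0$ on $\El$, and by Lemma~\ref{L:pde}, $n\Lop g\le\beta^2(q-2)$. Thus $\Lop(g-\beta^2F)<0$ on $\Omega$, and $g-\beta^2F$ has no local minimum there. It is nonnegative on $\partial\Omega$, hence on $\Omega$. At the points described in the lemma $F>0$, so $g>0$, and by~\eqref{eq:KKT} they are not in the support.
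\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:stat}]
Let $\B\triangleq2n\M(\Id-2n\M)^{-1}$, so that $\B=2n\M(\Id+\B)$. Its eigenvalues are $2x/(1-2x)$, where $x\le\kappa\le1/4$ runs over the eigenvalues of $n\M$. Hence
\begin{equation}\label{eq:B}
\tr\B=2\beta^2+O(\kappa\beta^2),\qquad\tr\B^2\le16\kappa\beta^2,\qquad\tr\big(\B^2(n\M)^{-1}\big)\le16\beta^2 .
\end{equation}
Define
\begin{equation}
\psi(\y)\triangleq n+\frac12\log\det(\Id+\B)-\frac12\y^\top\B\y .
\end{equation}
A Gaussian integration gives
\begin{equation}
\E[e^{\psi(\s+\W)}]=\exp\Big(n-\frac12\s^\top\B(\Id+\B)^{-1}\s\Big)=e^{nd(\s)},
\end{equation}
which equals one on $\partial\El$.

Write $\U=r\M^{-1/2}\Z$, where $r=e^{-z/n}$ and $\Z$ is uniform on the unit ball. Then $\E[\Z\Z^\top]=\Id/(n+2)$ and
\begin{equation}\label{eq:four}
(\U+\W)^\top\B(\U+\W)=2nr^2|\Z|^2+2nr^2\Z^\top\B\Z+2\U^\top\B\W+\W^\top\B\W .
\end{equation}
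Taking means, and using $\log\det(\Id+\B)\ge\tr\B-\frac12\tr\B^2$, we get
\begin{equation}
\E[\psi(\U+\W)]\ge n(1-r^2)-\tr\B-\frac14\tr\B^2 .
\end{equation}
The bound on the mean follows from~\eqref{eq:B} and $n(1-r^2)\ge2z-2z^2/n$.

For the variance, the fourth moments of $\Z$ give
\begin{equation}
\E[|\Z|^4]=\frac n{n+4},\qquad\E[(\Z^\top\B\Z)^2]=\frac{(\tr\B)^2+2\tr\B^2}{(n+2)(n+4)} .
\end{equation}
Therefore $\Var(|\Z|^2)\le4/n^2$ and $\Var(\Z^\top\B\Z)\le2\tr\B^2/n^2$. Also, $\Var(\U^\top\B\W)=\E[|\B\U|^2]\le16\beta^2$ and $\Var(\W^\top\B\W)=2\tr\B^2$. By~\eqref{eq:B}, each of the four terms in~\eqref{eq:four} has variance $O(1+\beta^2)$, and so does their sum.
\end{proof}

\end{document}
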